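# Identification of Discrete Latent Structures via Matrix Ranks of Mixed-Type Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the identification of causal structure among discrete latent variables whose observed children may be discrete or continuous. Chen et al. (2025) state that this structure is identifiable up to Markov equivalence. Their argument uses a tensor rank condition, a discretization procedure and several clustering rules. We give a short proof from two elementary facts about matrix rank. First, a sufficient measured variable can be replaced by its parents without changing a rank. Second, a probability matrix with the same latent variables on both sides is block diagonal. The proof needs only two pure children per latent variable and allows unequal latent supports. We also show that the general tensor rank condition is false, and that the identification theorem needs full rank for continuous variables with several parents, a property the original argument uses without listing it as a hypothesis.

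## 1. Introduction

Many causal questions concern variables, such as a disease state or a skill, that are seen only through noisy indicators. To answer them, one must decide from the indicators which latent variables exist and how they are related.

For discrete latent variables, one line of work first recovers the latent distribution, using a mixture oracle (Kivva et al., 2021) or Kruskal's uniqueness theorem (Allman et al., 2009; Lee & Gu, 2025; Zhang et al., 2026). A second line reads the graph from ranks. Matrix ranks identify latent trees (Ishteva et al., 2013) and the edges from latent to observed variables (Gu, 2025). For an arbitrary graph among the latent variables, Chen et al. (2024) proposed tensor ranks.

Chen et al. (2025) carry the tensor approach over to mixed-type data. Their main identification result, Theorem 4.19, recovers the latent graph up to Markov equivalence. It rests on a graphical criterion for tensor rank (their Theorem 3.4), five statements on discretization, four on clustering, and a d-separation test. How much of this is needed? We find that matrix ranks suffice, with no discretization and no theorem on tensor decomposition.

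We make three contributions. (1) We prove the identification theorem under weaker structural assumptions (Theorem 4.4). The whole proof is Appendices B.1–B.5. (2) We show that the tensor rank criterion cannot be proved as stated, because it is false (Example 3.1), and we prove the case needed for testing d-separation (Corollary 3.5). (3) The hypotheses of the identification theorem must be made precise in three places (Section 4). We show that in each place the weaker reading makes the theorem false (Proposition C.1).

## 2. Causal Models with Discrete Latents and Mixed-Type Observations

Let $\mathcal G$ be a DAG on $\mathbf V=\mathbf L\cup\mathbf X$. Each latent variable in $\mathbf L$ takes finitely many values, and at least two. The observed variables in $\mathbf X$ are real-valued, of any type, and have no children. Throughout, $\mathbb P(\mathbf V)$ is Markov and faithful to $\mathcal G$, so conditional independence coincides with d-separation (Spirtes et al., 2000). The edges into $\mathbf X$ form the *measurement model*, and the subgraph on $\mathbf L$ is the *structure model*.

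For a set $\mathbf U$ of variables, $Pa(\mathbf U)$ is the union of their parent sets. We write $N(\mathbf U)$ for the size of their joint support, with $N(\emptyset)=1$ and $N(X)=\infty$ for continuous $X$. The *table* of an observed variable $X$ has entries $\mathbb P(X\in E\mid Pa(X)=s)$. It has one row for each Borel set $E$ and one column for each parent configuration $s$ of positive probability. We assume the following throughout.

**Assumption 2.1 (Full rank).** The table of each $X\in\mathbf X$ has rank $\min\{N(X),N(Pa(X))\}$.

For discrete $X$, this is the full-rank condition of Chen et al. (2025). For continuous $X$ with one parent $L$, it is their completeness condition: $\mathbb E[g(L)\mid X]=0$ implies $g=0$. Indeed, $\mathbb E[g(L)\mid X]=0$ says exactly that the columns satisfy a linear relation with coefficients $g(l)\,\mathbb P(L=l)$. Continuous variables with several parents are discussed in Section 4.

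**Definition 2.2 (Sufficient variable).** An observed variable $X$ is *sufficient* if it has a parent and $N(X)>N(Pa(X))$.

By Assumption 2.1, the table of a sufficient variable has linearly independent columns.

**Goal.** Recover the measurement model and the Markov equivalence class of the structure model from $\mathbb P(\mathbf X)$, up to renaming the latent variables.

## 3. Rank Criteria for d-Separation

We first explain why we do not use the tensor rank condition, and then state the two lemmas that replace it.

### 3.1. Background

The *tensor rank* of $\mathbb P(X_1,\dots,X_p)$ is the least number of products $\mu_1\otimes\cdots\otimes\mu_p$ of finite signed measures that sum to it. Theorem 3.4 of Chen et al. (2025) asserts that this rank, when small relative to $p$, equals the least $N(\mathbf S)$ over sets $\mathbf S$ that d-separate every pair of the $X_i$. This fails even for pure, discrete measurements.

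*Example 3.1 (Failure of the tensor rank condition).* Take four binary latent variables. Let $L_1,L_2,L_3$ be pairwise adjacent, and let $L_4$ have no latent neighbor. Give each of them $k\ge3$ ternary children with no other parent. Almost every choice of conditional probabilities is positive, full rank and faithful (Meek, 1995). Select one child of each of $L_1,L_2,L_3$ and all children of $L_4$, so that $p=k+3$ is arbitrarily large.

A set that d-separates all pairs must contain $L_4$ and two of $L_1,L_2,L_3$, and these suffice. The least support is therefore $8$.

However, every real $2\times2\times2$ tensor has rank at most three (Kruskal, 1989; de Silva & Lim, 2008). This applies to $\mathbb P(L_1,L_2,L_3)$. It then applies to the law of the three selected children, which is obtained by a linear map in each coordinate. The children of $L_4$ are independent of these three, and their law is a sum of two products. So the tensor rank is at most $6$.

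The original argument treats a decomposition that does not come from a set of vertices as a violation of faithfulness. The example shows that it need not be one.

### 3.2. General Results for Matrix Rank

**Definition 3.2 (Matrix rank).** For $\mathbf U,\mathbf W\subseteq\mathbf V$, possibly overlapping, let $\rho(\mathbf U;\mathbf W)$ be the rank of the matrix
$$\big(\mathbb E[f(\mathbf U)\,g(\mathbf W)]\big)_{f,g},$$
whose rows and columns are indexed by bounded measurable functions.

For discrete variables, this is the rank of the two-way contingency table. In general, $\rho$ is symmetric and does not decrease when either argument is enlarged.

**Lemma 3.3 (Replacement by parents).** *Let $X\in\mathbf X$ and $\mathbf U,\mathbf W\subseteq\mathbf V\setminus\{X\}$. Then*
$$\rho(\mathbf U\cup\{X\};\mathbf W)\le\rho(\mathbf U\cup Pa(X);\mathbf W),$$
*with equality if $X$ is sufficient.*

With two sufficient children, we can thus place a latent variable on both sides of a matrix. The next lemma shows that this has the effect of conditioning on it.

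**Lemma 3.4 (Block-diagonal rank).** *Let $\mathbf S\subseteq\mathbf L$ and $\mathbf U,\mathbf W\subseteq\mathbf V$. Then*
$$\rho(\mathbf U\cup\mathbf S;\mathbf W\cup\mathbf S)\ge N(\mathbf S),$$
*with equality if and only if $\mathbf U\perp\!\!\!\perp\mathbf W\mid\mathbf S$.*

The lemmas also give a valid form of the tensor rank condition. Our identification proof does not use it.

**Corollary 3.5 (Tensor rank with a measured separator).** *Suppose that $\mathbf X_p\subseteq\mathbf X$ contains disjoint sets $\mathbf A,\mathbf B$ of sufficient variables with $Pa(\mathbf A)=Pa(\mathbf B)=\mathbf S$. Then $\mathbb P(\mathbf X_p)$ has tensor rank at least $N(\mathbf S)$, with equality if and only if $\mathbf S$ d-separates every pair in $\mathbf X_p$.*

This justifies the test in Theorem 4.17 of Chen et al. (2025) when the conditioning set has full support and its chosen children have no parents outside it.

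## 4. Application to Mixed Latent Structure Models

In the mixed latent structure model (Mixed LSM) of Chen et al. (2025, Definition 4.1), each latent variable has at least three pure children, two of which are sufficient. Further observed variables may have several parents. Their Theorem 4.19 also assumes that all latent variables have the same support. We work in a larger class.

**Definition 4.1 (Two-sufficient LSM).** A *measured set* is a set of latent variables that is the parent set of two distinct sufficient variables. A model of Section 2 is a *two-sufficient LSM* if every latent variable belongs to a measured set. It is *pure* if every singleton $\{L_i\}$ is a measured set.

**Discussion of the Assumptions.** Every Mixed LSM is a pure two-sufficient LSM, once three points are made precise.

1. *Full rank applies to continuous variables with several parents.* The printed hypotheses place no condition on these variables. The original argument nevertheless asserts full rank for them in its Proposition 4.2 and relies on it afterwards. We therefore include it in Assumption 2.1. If there are no such variables, nothing is added.
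2. *A pure child has exactly one parent.* This is the definition in their footnote 2. Their multi-factor discussion also allows a group of latent variables that are only measured together. Theorem 4.4(a) covers that case at the level of groups.
3. *The two sufficient children are among the pure children.* This follows their footnote 3 and Remark D.11.

Proposition C.1 shows that identification up to Markov equivalence fails if any one of these is dropped.

### 4.1. Step I: Recovering Causal Clusters

A *causal cluster* is the set of all sufficient variables with a given parent set. To find the clusters, we compare one or two observed variables with all the others, as Gu (2025) does. For $\mathbf U\subseteq\mathbf X$, put
$$d(\mathbf U)=\rho(\mathbf U;\mathbf X\setminus\mathbf U).$$

**Proposition 4.2 (Causal clusters).** *In a two-sufficient LSM:*

*(a) An observed variable $X$ is sufficient if and only if $1<d(X)<N(X)$. In that case $d(X)=N(Pa(X))$.*

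*(b) For distinct sufficient $X$ and $Y$, we have $Pa(Y)\subseteq Pa(X)$ if and only if $d(\{X,Y\})\le d(X)$.*

The same test handles one-factor and multi-factor clusters, and no merging step is needed.

### 4.2. Step II: Recovering the Structure among Latent Variables

List the measured sets as $\mathbf M_1,\dots,\mathbf M_k$. For each $i$, choose distinct sufficient variables $A_i,B_i$ with parent set $\mathbf M_i$. For $I\subseteq\{1,\dots,k\}$, write $\mathbf M_I=\bigcup_{i\in I}\mathbf M_i$, $\mathbf A_I=\{A_i:i\in I\}$ and $\mathbf B_I=\{B_i:i\in I\}$.

**Theorem 4.3 (Conditional independence among latent variables).** *For all index sets $I,J,K$,*
$$\mathbf M_I\perp\!\!\!\perp\mathbf M_J\mid\mathbf M_K
\iff
\rho(\mathbf A_{I\cup K};\mathbf B_{J\cup K})=\rho(\mathbf A_K;\mathbf B_K).\tag{1}$$

For example, suppose that $\mathbf M_i=\{L_i\}$ and that $L_2$ is binary. Then $L_1\perp\!\!\!\perp L_3\mid L_2$ exactly when the matrix of $(A_1,A_2)$ against $(B_2,B_3)$ has rank two.

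The two steps give the main result.

**Theorem 4.4 (Identification).**

*(a) In a two-sufficient LSM, $\mathbb P(\mathbf X)$ determines the causal clusters of the measured sets, the inclusions among these sets, and all conditional independence relations among their unions.*

*(b) In a pure two-sufficient LSM, $\mathbb P(\mathbf X)$ determines the number of latent variables, their cardinalities, the measurement model, and the Markov equivalence class of the structure model.*

Part (b) contains Theorem 4.19 of Chen et al. (2025), read as above. It does not require a third pure child, equal latent supports, full rank of the latent conditional tables, or generic parameters.

## 5. Conclusion

Identification of Mixed LSMs follows from two properties of matrix rank. Sufficient variables can stand in for their parents, and repeating latent variables on both sides of a matrix turns conditional independence into a rank equality. Our results concern the population distribution. We leave the finite-sample behavior of the resulting tests open.

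## References

Allman, E. S., Matias, C., and Rhodes, J. A. Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics*, 37(6A):3099–3132, 2009.

Anandkumar, A., Hsu, D., Huang, F., and Kakade, S. M. Learning high-dimensional mixtures of graphical models. arXiv:1203.0697, 2012.

Chen, Z., Cai, R., Xie, F., Qiao, J., Wu, A., Li, Z., Hao, Z., and Zhang, K. Learning discrete latent variable structures with tensor rank conditions. In *NeurIPS*, 2024.

Chen, Z., Xia, Y., Xie, F., Qiao, J., Hao, Z., Cai, R., and Zhang, K. Identification of latent confounders via investigating the tensor ranks of the nonlinear observations. In *ICML*, PMLR 267:9415–9442, 2025.

de Silva, V. and Lim, L.-H. Tensor rank and the ill-posedness of the best low-rank approximation problem. *SIAM Journal on Matrix Analysis and Applications*, 30(3):1084–1127, 2008.

Gu, Y. Unfolding tensors to identify the graph in discrete latent bipartite graphical models. arXiv:2501.10897, 2025.

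Ishteva, M., Park, H., and Song, L. Unfolding latent tree structures using 4th order tensors. In *ICML*, 2013.

Kivva, B., Rajendran, G., Ravikumar, P., and Aragam, B. Learning latent causal graphs via mixture oracles. In *NeurIPS*, 2021.

Kruskal, J. B. Rank, decomposition, and uniqueness for 3-way and N-way arrays. In *Multiway Data Analysis*, pp. 7–18. North-Holland, 1989.

Lee, S. and Gu, Y. On theoretical identifiability of discrete latent causal graphical models. arXiv:2505.18410, 2025.

Mazaheri, B., Gordon, S., Rabani, Y., and Schulman, L. Causal discovery under latent class confounding. arXiv:2311.07454, 2023.

Meek, C. Strong completeness and faithfulness in Bayesian networks. In *UAI*, pp. 411–418, 1995.

Silva, R., Scheines, R., Glymour, C., and Spirtes, P. Learning the structure of linear latent variable models. *JMLR*, 7:191–246, 2006.

Spirtes, P., Glymour, C., and Scheines, R. *Causation, Prediction, and Search*. MIT Press, 2000.

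Zhang, W., Wang, Y., and Gu, Y. Discrete causal representation learning. arXiv:2603.25017, 2026.

## A. Related Works

**Unfoldings.** The closest work in technique is Gu (2025), which identifies the measurement model of categorical data with two pure children per latent variable. The idea of Step I, unfolding two observed variables against the rest, is due to that paper, which also works with probability tables of overlapping latent sets. Counting latent configurations by the rank of an unfolding appears in Ishteva et al. (2013). The link between linearly independent conditional laws and the rank of a bivariate distribution appears in Allman et al. (2009). We use these ideas to order parent sets in mixed-type data and then to recover the graph among the latent variables.

**Rank Tests for Conditional Independence.** The two-stage strategy and the use of two children of each conditioning variable go back to Silva et al. (2006) for linear models. Chen et al. (2024; 2025) select the same variables as in (1), but test a tensor rank. Anandkumar et al. (2012) and Mazaheri et al. (2023) use matrix ranks to test separation among observed variables in the presence of a latent class.

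**Mixture Models.** Lee & Gu (2025) treat binary latent variables with a positive joint law. Zhang et al. (2026) prove generic identifiability for parametric measurements. Both allow measurement graphs that we do not, and both recover parameters. Their proofs apply Kruskal's uniqueness theorem to three blocks of measurements and then reconstruct the individual latent variables from unlabeled mixture components. Kivva et al. (2021) perform such a reconstruction from a mixture oracle. Our proof needs neither the uniqueness theorem nor the reconstruction.

## B. Proofs

### B.1. Proof of Lemma 3.3

Write $\mathbf P=Pa(X)$. Since $X$ has no children, it is independent of all other variables given $\mathbf P$. Hence
$$\mathbb E[f(\mathbf U,X)\,g(\mathbf W)]=\mathbb E[\bar f(\mathbf U,\mathbf P)\,g(\mathbf W)],
\qquad \bar f(u,s)=\mathbb E[f(u,X)\mid\mathbf P=s].$$
So every row of the first matrix is a row of the second, which gives the inequality.

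If $X$ is sufficient, the rows of its table span $\mathbb R^{N(\mathbf P)}$. For each $s$ there is then a linear combination $\varphi_s$ of indicator functions with $\mathbb E[\varphi_s(X)\mid\mathbf P]=\mathbf 1\{\mathbf P=s\}$. Given a bounded $h(u,s)$, the function $f(u,x)=\sum_s h(u,s)\varphi_s(x)$ has $\bar f=h$. Thus the two matrices have the same rows. ∎

### B.2. Proof of Lemma 3.4

The rows indexed by functions $f(\mathbf U)\mathbf 1\{\mathbf S=s\}$ span all rows, and likewise for columns. On these rows and columns the matrix is block diagonal. It has one block for each of the $N(\mathbf S)$ values $s$, with entries
$$\mathbb P(\mathbf S=s)\;\mathbb E[f(\mathbf U)\,g(\mathbf W)\mid\mathbf S=s].$$
The entry at $f=g=1$ is nonzero. So each block has rank at least one, with equality exactly when $\mathbb E[fg\mid s]=\mathbb E[f\mid s]\,\mathbb E[g\mid s]$ for all $f,g$. Summing the ranks of the blocks proves the lemma. ∎

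### B.3. Proof of Proposition 4.2

Let $\mathbf U\subseteq\mathbf X$. Apply Lemma 3.3 to the variables of $\mathbf X\setminus\mathbf U$, and then to those of $\mathbf U$. With monotonicity and Lemma 3.4, this gives
$$d(\mathbf U)\ \le\ \rho(\mathbf U;\mathbf L)\ \le\ \rho(Pa(\mathbf U);\mathbf L)\ =\ N(Pa(\mathbf U)).\tag{2}$$
The first inequality is an equality if no two members of $\mathbf U$ have the same parent set. In that case $\mathbf X\setminus\mathbf U$ still contains a sufficient variable for every measured set, and these sets cover $\mathbf L$. The second inequality is an equality if all members of $\mathbf U$ are sufficient.

(a) We have $d(X)=\rho(X;\mathbf L)$. The columns $\mathbb P(X\in\cdot\,,\mathbf L=l)$, for $l$ in the support of $\mathbf L$, are the columns of the table of $X$ up to repetition and positive scaling. Hence $d(X)=\min\{N(X),N(Pa(X))\}$. The claim follows, since $N(Pa(X))>1$ exactly when $X$ has a parent.

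(b) If $Pa(Y)\subseteq Pa(X)$, then (2) gives $d(\{X,Y\})\le N(Pa(X))=d(X)$.

Otherwise, pick $L\in Pa(Y)\setminus Pa(X)$. Both inequalities in (2) are now equalities, so $d(\{X,Y\})=N(Pa(X)\cup Pa(Y))$. If this were at most $N(Pa(X))$, then $L$ would almost surely be a function of $Pa(X)$. This would give $L\perp\!\!\!\perp Y\mid Pa(X)$, which contradicts faithfulness because $L\to Y$ is an edge. ∎

### B.4. Proof of Theorem 4.3

Replace each $A_i$ and $B_i$ by its parents, using Lemma 3.3. The two ranks in (1) become $\rho(\mathbf M_I\cup\mathbf M_K;\mathbf M_J\cup\mathbf M_K)$ and $\rho(\mathbf M_K;\mathbf M_K)=N(\mathbf M_K)$. Now apply Lemma 3.4. ∎

### B.5. Proof of Theorem 4.4

(a) Proposition 4.2 determines the sufficient variables and the inclusions among their parent sets. It therefore determines the causal clusters. The clusters with at least two members correspond to the measured sets. Choose $A_i,B_i$ from each of them and apply Theorem 4.3.

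(b) In a pure model, the minimal measured sets are exactly the singletons. Number them so that $\mathbf M_i=\{L_i\}$ for $i\le m$. This determines the number $m$ of latent variables and their cardinalities $N(L_i)=d(A_i)$.

By (a), we know every d-separation in $\mathcal G$ between latent variables given latent variables. These are the d-separations of the structure model, because a path through an observed variable is blocked there by a collider with no descendants. So the Markov equivalence class is determined.

It remains to find the parents of an observed variable $Y\notin\{A_i,B_i:i\le m\}$. Fix $i\le m$ and put $K=\{1,\dots,m\}\setminus\{i\}$. By the Markov and faithfulness conditions, $L_i\notin Pa(Y)$ if and only if $Y\perp\!\!\!\perp L_i\mid\mathbf M_K$. By Lemmas 3.3 and 3.4, this holds if and only if
$$\rho(\{Y\}\cup\mathbf A_K;\{B_i\}\cup\mathbf B_K)=\rho(\mathbf A_K;\mathbf B_K).$$
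Both sides depend only on $\mathbb P(\mathbf X)$. ∎

### B.6. Proof of Corollary 3.5

Let $R$ be the tensor rank. For disjoint $\mathbf U,\mathbf W\subseteq\mathbf X_p$, a decomposition into $R$ products writes the matrix of Definition 3.2 as a sum of $R$ matrices of rank at most one. Hence $\rho(\mathbf U;\mathbf W)\le R$. In particular, $R\ge\rho(\mathbf A;\mathbf B)=N(\mathbf S)$.

If $\mathbf S$ d-separates every pair, it d-separates each variable of $\mathbf X_p$ from the rest. The variables are then mutually independent given $\mathbf S$, so $R\le N(\mathbf S)$.

Conversely, let $R=N(\mathbf S)$. A pair with a member in $\mathbf A\cup\mathbf B$ is d-separated, since all neighbors of that member are parents lying in $\mathbf S$. For any other pair $Y,Y'$, Lemma 3.3 gives
$$\rho(\{Y\}\cup\mathbf S;\{Y'\}\cup\mathbf S)=\rho(\{Y\}\cup\mathbf A;\{Y'\}\cup\mathbf B)\le N(\mathbf S).$$
Lemma 3.4 and faithfulness finish the proof. ∎

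## C. More Details on the Assumptions

We show that none of the three points in Section 4 can be dropped. The construction recodes one latent variable in terms of another. This is a known source of non-identifiability (Kivva et al., 2021; Zhang et al., 2026).

**Proposition C.1.** *In each setting below, there are two Markov and faithful models with the same observed distribution whose structure models are not Markov equivalent. Both have three binary latent variables, a positive latent law and full-rank latent conditional tables.*

1. *Each latent variable has three continuous pure children. Assumption 2.1 holds except at continuous variables with two parents.*
2. *Assumption 2.1 holds. Each class $\mathbf M$ of latent variables with identical observed children has $2|\mathbf M|+1$ continuous children with parent set $\mathbf M$, and one class is a singleton.*
3. *Assumption 2.1 holds. Each latent variable has three pure children and at least two sufficient children.*

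*Proof.* **Latent variables.** Let $(L_1,L_2)$ take the values $00,01,10,11$ with probabilities proportional to $(1,2,3,4)$. Let $L_3$ be $L_1$ flipped independently with probability $1/3$, and put $Z=L_1\oplus L_2$.

- Model I has latent variables $L_1,L_2,L_3$ and graph $L_2\leftarrow L_1\to L_3$.
- Model II has latent variables $Z,L_2,L_3$ and edges $L_2\to Z$, $L_2\to L_3$, $Z\to L_3$.

The graphs have different numbers of edges, so they are not Markov equivalent.

**Observed variables.** An *erasure copy* of an integer variable $W$ is uniform on $[W,W+1)$ with probability $1/2$, and uniform on $[-1,0)$ otherwise. A *flipped copy* of a bit flips it with some probability in $(0,1/2)$, chosen separately for each copy. All noises are independent. In the three settings we observe, respectively:

1. three erasure copies of each of $L_1,L_2,L_3,Z$;
2. five erasure copies of $2L_1+L_2$ and three of $L_3$;
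3. the variables of setting 2, and three flipped copies of each of $L_1,L_2,Z$.

In either model, a copy of one of its latent variables has that variable as its only parent. Every other copy has parents $\{L_1,L_2\}$ in Model I and $\{Z,L_2\}$ in Model II. Both models are Markov and have the same observed law. The stated rank and counting properties follow directly from the construction. It remains to prove faithfulness.

**Dependence among the four bits.** Let $\mathbf S$ be a set of latent variables of either model. Let $u,v\in\{L_1,L_2,L_3,Z\}$, with neither a function of $\mathbf S$. We claim that $u$ and $v$ are dependent given $\mathbf S$, unless $L_1\in\mathbf S$ and exactly one of them is $L_3$.

This is clear if $u=v$. If $u\ne v$, then $\mathbf S$ contains at most one of $L_1,L_2,Z$, since any two determine the third. There are two cases.

- Suppose $u,v\in\{L_1,L_2,Z\}$. If $\mathbf S$ contains the third bit, then $u$ and $v$ determine each other given $\mathbf S$. Otherwise $\mathbf S\subseteq\{L_3\}$. For weights $(a,b,c,e)$ on $(L_1,L_2)$, independence of the three pairs means $ae=bc$, $ac=be$ and $ab=ce$, respectively. All three fail for $(1,2,3,4)$. They also fail for $(2,4,3,4)$, the weights given $L_3=0$.
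- Suppose $v=L_3$ and $L_1\notin\mathbf S$. Then $\operatorname{Cov}(u,L_3\mid\mathbf S)=\tfrac13\operatorname{Cov}(u,L_1\mid\mathbf S)$, which is not identically zero by the preceding cases.

**Faithfulness.** Let vertices $U,V$ be d-connected given $\mathbf S\cup\mathbf O$, where $\mathbf S$ is latent and $\mathbf O$ is observed. In both graphs, any two parents of a vertex are adjacent. Deleting the colliders from a d-connecting path therefore leaves a path from $U$ to $V$ that avoids $\mathbf S$.

Assign a bit $u$ to $U$ as follows. Take $U$ itself if it is latent, the copied bit if it copies a bit, and its neighbor on the path if it copies $2L_1+L_2$. Assign $v$ to $V$ in the same way. Because the path avoids $\mathbf S$, neither bit is a function of $\mathbf S$. The exception in the claim cannot occur, since removing $L_1$ from Model I cuts off $L_3$ and its copies. Thus $\operatorname{Cov}(u,v\mid\mathbf S=s)\ne0$ for some $s$.

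Let $C$ be the event that $\mathbf S=s$, all erasure copies in $\mathbf O$ are negative, and all flipped copies in $\mathbf O$ are zero. If $U$ is binary, let $E=\{U=1\}$. If $U$ is an erasure copy, let $E$ be the event that it is nonnegative and shows $u=1$. Define $F$ likewise for $V$. The exact values of negative erasure copies carry no information, so $U\perp\!\!\!\perp V\mid\mathbf S\cup\mathbf O$ would force
$$\mathbb P(E\cap F\cap C)\,\mathbb P(C)-\mathbb P(E\cap C)\,\mathbb P(F\cap C)=0.$$

The left side is a polynomial in the flip probabilities, and is constant in settings 1 and 2. Evaluate it with flip probability $1/2$ for copies in $\mathbf O$ and $0$ for all others. The result is a positive multiple of $\operatorname{Cov}(u,v\mid\mathbf S=s)$, so the polynomial is nonzero. The two models give finitely many such polynomials. Choosing flip probabilities in $(0,1/2)$ outside their zero sets makes both models faithful. ∎
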